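# WHICH EQUIVARIANT NETWORKS STAY EQUIVARIANT UNDER TRAINING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neural network can be equivariant without being layerwise equivariant. We study which of these exotic networks remain equivariant when trained with data augmentation, for any depth and any finite group. When the output has an invariant component, we prove that a non-constant GELU network with arbitrary weights remains equivariant if and only if it trains exactly like a layerwise equivariant network of the same size. This is a converse to the invariance theorem of Nordenfors et al. (2025). For general output representations, the converse is false. For GELU and SiLU networks without redundant neurons, we give a necessary and sufficient condition that involves only the representations carried by the layers. Using it, we construct networks of every depth that are exotic in every hidden layer and remain equivariant on all data.

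---

Equivariance is usually obtained by tying weights layer by layer (Wood & Shawe-Taylor, 1996; Cohen & Welling, 2016), or encouraged by augmenting the data. The two approaches are compatible: a layerwise equivariant network remains so under augmented gradient flow, even if the ties are no longer enforced (Nordenfors et al., 2025). However, layerwise networks are not the only equivariant ones. Anonymous (2026) classified the shallow equivariant networks, including *exotic* ones with constraints between layers. They showed that one exotic network loses its equivariance during training, and left open the problem of finding necessary conditions for equivariance to be kept. We give conditions that are both necessary and sufficient, at any depth.

Throughout, $G$ is a finite group with orthogonal representations $\rho_{\rm in}$ on $\mathbb R^m$ and $\rho_{\rm out}$ on $\mathbb R^p$. We write $gx=\rho_{\rm in}(g)x$. The activation $\sigma$ is GELU or SiLU.

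**Definition 0.1.** A *network* with $L$ hidden layers has parameters $\theta=(W^l,b^l)_{l=1}^{L+1}$ and computes
$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l),\qquad f_\theta=z^{L+1}.$$
It is *equivariant* if $f_\theta(gx)=\rho_{\rm out}(g)f_\theta(x)$ for all $g,x$. It is *layerwise equivariant* if each of its affine maps is equivariant for some choice of permutation representations on the hidden layers. An equivariant network that is not layerwise equivariant is *exotic*.

**Definition 0.2.** Inputs $x_1,\dots,x_N$ and smooth losses $\ell_s:\mathbb R^p\to\mathbb R$ define the *augmented risk*
$$R^{\rm aug}(\theta)=\frac1{|G|}\sum_{g\in G}\sum_{s=1}^N\ell_s\big(\rho_{\rm out}(g)^{-1}f_\theta(gx_s)\big).$$
A network $\theta_0$ is *persistent* if, for every augmented risk, the flow $\dot\theta=-\nabla R^{\rm aug}(\theta)$ from $\theta_0$ is equivariant on some time interval $[0,\epsilon)$.

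The usual risk has $\ell_s=\ell(\cdot,y_s)$, for labels $y_s$ and an invariant loss $\ell$. Layerwise networks are persistent, because they form the fixed space of an orthogonal action of $G$ on the parameters that preserves $R^{\rm aug}$. There are other persistent networks.

**Example 0.3 (An exotic network that survives).** Let $G=\{\pm1\}^4$ flip the signs of four inputs, and let $\rho_{\rm out}(g)=g_1g_2g_3g_4$. Put $\Sigma=\{s\in\{\pm1\}^4:s_1=1\}$ and
$$q(x)=\sum_{s\in\Sigma}s_1s_2s_3s_4\,\sigma(s\cdot x).\tag{1}$$
This is one half of the polarization network of Lin et al. (2017). It is equivariant, and no layerwise equivariant shallow network of width 8 computes it. Nevertheless, it is persistent (Proposition 3.1).

Earlier work on the structure of equivariant networks concerns a single parameter value. Agrawal & Ostrowski (2022) classified shallow invariant ReLU networks, and Agrawal & Ostrowski (2023) built deep ones from signed permutations and dense skip connections. Shahverdi et al. (2026), extending Marchetti et al. (2024), showed that identifiability forces layerwise equivariance. They also noted that the identity $\sigma(t)-\sigma(-t)=t$ obstructs identifiability. For deep Tanh networks, identifiability is known (Fefferman, 1994; Vlačić & Bölcskei, 2021), and so is its infinitesimal version (Grohs & Trödler, 2026).

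Sets that trap gradient flow on all data have been studied with tools from control theory (Marcotte et al., 2023; Zhao et al., 2025). We borrow from Zhao et al. the description of such sets as unions of orbits, which they classified for two-layer networks without augmentation. Galley et al. (2026) study conserved quantities of augmented flows. The difficulty in our setting is that averaging over $G$ can cancel parts of the gradient, and this cancellation is what makes Example 0.3 possible.

We proceed as follows. Section 1 shows that the terms produced by backpropagation are linearly independent, which tells us in which directions augmented training can move. Section 2 contains the two main results. Theorem 2.3 treats arbitrary weights when the output has an invariant component, and Theorem 2.7 treats arbitrary outputs when no neuron is redundant. Section 3 constructs persistent exotic networks. The main text gives the ideas, and the appendices give full proofs.

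## 1 The Structure of Deep Neural Networks

### 1.1 Independence of Path Products

Both activations have the form $\sigma(t)=t/2+\tau(t)$ with $\tau$ even.

**Definition 1.1.** Let $\mathcal V_{-1}$ be the constant functions and $\mathcal V_0$ the affine functions on $\mathbb R^m$. Put
$$\mathcal V_{l+1}=\mathcal V_l+\operatorname{span}\{\tau(u):u\in\mathcal V_l\}\quad(l\ge0),\qquad \mathcal V=\bigcup_l\mathcal V_l .$$
The *level* $\operatorname{lev}u$ is the least $l$ with $u\in\mathcal V_l$. For $l\geq 0$, let $U_l$ contain one function from each pair $\pm u$ of level $l$. Put $U=\bigcup_l U_l$ and $\mathcal B=\{1,x_1,\dots,x_m\}\cup\{\tau(u):u\in U\}$. A *path product* is a function
$$\tau'(u_1)\cdots\tau'(u_k)\,\omega,\qquad k\ge0,\quad u_i\in U,\quad\omega\in\mathcal B,$$
indexed by $\omega$ and the multiset of the $u_i$. It is *graded* if $\operatorname{lev}u_1>\dots>\operatorname{lev}u_k\ge\operatorname{lev}\omega$.

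Every pre-activation of every network lies in $\mathcal V$, and every parameter derivative of an output is a combination of path products. The action $u\mapsto u\circ g$ preserves $\mathcal V$ and its levels.

**Theorem 1.2.** *For GELU, the path products are linearly independent. For SiLU, the graded path products are linearly independent. In both cases $\mathcal B$ is a basis of $\mathcal V$.*

This is a deep, differentiated form of the uncoupling property of Anonymous (2026). The proof in Appendix B uses differential algebra.

### 1.2 Almost Canonical Deep Networks

We impose the non-redundancy conditions of Anonymous (2026) on each layer.

**Definition 1.3.** A network is *almost canonical* if, for $1\le l\le L$, no row of $W^l$ is zero, no column of $W^{l+1}$ is zero, and the rows of $(W^l,b^l)$ are pairwise distinct up to sign.

By Theorem 1.2 and induction, the entries of $z^l$ then have level $l-1$ and are pairwise distinct up to sign, for $1\le l\le L$.

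Any network can be rewritten as a densely connected network with activation $\tau$. With $\tilde h^0=x$ and $\tilde h^l=\tau(z^l)$,
$$z^l=\beta^l+\sum_{k<l}A^{lk}\tilde h^k,\tag{2}$$
where
$$A^{lk}=2^{-(l-k-1)}W^l\cdots W^{k+1},\qquad \beta^l=b^l+\tfrac12W^l\beta^{l-1},\qquad\beta^0=0.$$
Let $\mathcal D$ be the space of all tuples $(A^{lk},\beta^l)$, and let $\Xi(\theta)\in\mathcal D$ be the tuple just defined.

## 2 Persistent Equivariant Neural Networks

### 2.1 Training Orbits

Define
$$\bar f_\theta(x)=\frac1{|G|}\sum_g\rho_{\rm out}(g)^{-1}f_\theta(gx),\qquad X_{x,r}(\theta)=\nabla_\theta\big(r\cdot\bar f_\theta(x)\big),$$
and let $T_\theta$ be the span of all $X_{x,r}(\theta)$. At an equivariant $\theta$,
$$-\nabla R^{\rm aug}(\theta)=\sum_sX_{x_s,r_s}(\theta),\qquad r_s=-\nabla\ell_s(f_\theta(x_s)).\tag{3}$$

The *orbit* $\mathcal M$ of $\theta_0$ is the set of points reached by following finitely many fields $X_{x,r}$ in succession. We use the orbit theorem for analytic vector fields (Nagano, 1966; Sussmann, 1973). It says that $\mathcal M$ is a connected immersed analytic submanifold, that the fields are tangent to it, and that integral curves of time-dependent linear combinations of the fields stay in it.

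**Proposition 2.1.** *A network is persistent if and only if every network in its orbit is equivariant. In that case all its augmented gradient flows stay in the orbit.*

The persistent networks therefore form the largest set of equivariant networks that is invariant under all augmented flows. Failure of persistence is already visible in a single run with squared loss.

**Corollary 2.2.** *Let $\theta_0$ be equivariant but not persistent. Run stochastic gradient descent with a fixed step size, using at step $k$ the augmented squared loss of one sample $(x_k,y_k)$. Assume that the samples are independent and have densities. Then there is $k_0$ such that, almost surely, no iterate $\theta_k$ with $k\ge k_0$ is equivariant.*

### 2.2 Outputs with an Invariant Component

The next theorem covers invariant tasks, and all tasks in which $G$ permutes the outputs.

**Theorem 2.3.** *Assume that $\rho_{\rm out}$ fixes a non-zero vector and that $f_{\theta_0}$ is not constant. If $\sigma=\mathrm{SiLU}$, assume also that no two neurons in the same hidden layer have $z_i=-z_j$ as functions.*

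*Then $\theta_0$ is persistent if and only if there is a layerwise equivariant network $\theta_0'$ of the same architecture such that, for every augmented risk, the flows from $\theta_0$ and $\theta_0'$ satisfy the following.*

1. *Every neuron, including each output, computes the same function in $\theta(t)$ as in $\theta'(t)$.*
2. *The difference $\theta(t)-\theta'(t)$ is constant.*

*If $\theta_0$ is persistent and almost canonical, then $\theta_0'=\theta_0$.*

For GELU, the network may contain dead, constant or duplicated neurons, as well as pairs that bypass the nonlinearity.

The proof studies the backward signal $d$ obtained by replacing $\sigma'$ with $1/2$ at non-constant neurons. If $z_j\circ g=-z_k$ holds on the whole orbit, then so does $d_j=-d_k$. But Theorem 1.2 provides a training direction that increases both $d_j$ and $d_k$, so sign flips cannot persist. A comparison of speeds then shows that neurons related by $G$ have equally many duplicates.

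**Remark 2.4.** One cannot always take $\theta'_0=\theta_0$. Suppose two consecutive layers each contain a pair of clones, with equal incoming and equal outgoing weights. Adding a multiple of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to the block between them can break the weight-tying, but changes no forward or backward signal. Such blocks also appear in the cloning manifolds of Joudaki et al. (2025).

### 2.3 General Outputs

A *type* $\Psi=(P_1,\dots,P_L)$ assigns a signed permutation representation to each hidden layer. Let $\pi_l$ be $P_l$ with the signs removed, and set $\pi_0=\rho_{\rm in}$ and $P_{L+1}=\rho_{\rm out}$. Define the linear spaces
$$\mathcal D_\Psi=\{A^{lk}\in\mathrm{Hom}_G(\pi_k,P_l),\ \beta^l\in\mathrm{Fix}(P_l)\},\qquad \mathcal E_\Psi=\{W^l\in\mathrm{Hom}_G(\pi_{l-1},P_l),\ b^l\in\mathrm{Fix}(P_l)\}.$$

**Proposition 2.5.** *If $\Xi(\theta)\in\mathcal D_\Psi$, then $\theta$ is equivariant and $T_\theta\subseteq D\Xi(\theta)^T\mathcal D_\Psi$. Conversely, an almost canonical equivariant network has a unique type $\Psi$ with $\Xi(\theta)\in\mathcal D_\Psi$, and then $T_\theta=D\Xi(\theta)^T\mathcal D_\Psi$.*

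Call a $\pi_l$-orbit of neurons *signed* if some $P_l(g)$ has an entry $-1$ on it. Let $Q_l$ be the coordinate projection onto the signed orbits. It commutes with $P_l$ and $\pi_l$, and we write $P_l^\circ$ and $\pi_l^\circ$ for their restrictions to its range. An almost canonical equivariant network is exotic exactly when some $Q_l\neq0$. We write $\mathbb 1$ for the trivial representation.

**Definition 2.6.** A type is *silent* if the following hold for $1\le l\le L$.

- **(S1)** $W^{l+1}Q_lW^l=0$ and $W^{l+1}Q_lb^l=0$ everywhere on $\mathcal E_\Psi$.
- **(S2)** No irrep occurs in all three of $\pi_{l-1}\oplus\mathbb 1$, $\ \pi_l^\circ\oplus P_l^\circ$ and $P_{l+1}$.
- **(S3)** If $l<L$, no irrep occurs in all four of $\pi_{l-1}\oplus\mathbb 1$, $\ P_l^\circ$, $\ \pi_{l+1}^\circ$ and $P_{l+2}$.

Condition (S1) says that the linear part $t/2$ of the signed neurons contributes nothing to the forward pass. Conditions (S2) and (S3) say that it contributes nothing to the augmented gradient either.

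**Theorem 2.7.** *An almost canonical equivariant network is persistent if and only if its type $\Psi$ is silent. In that case it lies in the linear space $\mathcal E_\Psi$. This space consists of equivariant networks and is preserved by augmented gradient flow and gradient descent.*

So persistence depends on the type and not on the values of the weights. Exotic constraints are nonlinear in general, and they survive training only when they follow from the linear ones defining $\mathcal E_\Psi$.

For necessity, we show that the orbit of a persistent network is so large that every equivariant weight matrix can be varied freely. The tangency conditions then become polynomial identities, which Schur's lemma turns into (S1)–(S3).

**Example 2.8.** Let $L=1$ and $\rho_{\rm in}=\rho_{\rm out}$, as in a transformer MLP block. In an almost canonical exotic network, $Q_1W^1$ is a non-zero equivariant map from $\rho_{\rm in}$ to $P_1^\circ$, so (S2) fails. No such block is persistent. This applies to the two exotic types used in the experiments of Anonymous (2026).

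## 3 Exotic Networks That Survive Training

**Proposition 3.1.** *Let $m=4^L$, let $G=\{\pm1\}^m$ flip the signs of the inputs, and let $\rho_{\rm out}(g)=g_1\cdots g_m$. Apply (1) to consecutive blocks of four inputs, then to consecutive blocks of four results, and so on, $L$ times.*

*The resulting network is almost canonical and persistent, and all its hidden neurons lie in signed orbits. No layerwise equivariant network of the same architecture computes its function.*

Theorem 2.3 also depends on the architecture. In bias-free gated layers such as SwiGLU (Shazeer, 2020), the linear part of $\sigma$ can produce a persistent *continuous* symmetry.

**Proposition 3.2.** *Let $\mathrm O(d)$, $d\ge2$, act on point clouds $X\in\mathbb R^{d\times k}$ and trivially on the output. Consider $2dn$ gated neurons $\langle V_i,X\rangle\,\sigma(\langle W_i,X\rangle)$, followed by a linear layer and any smooth network.*

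*There is a linear space of $\mathrm O(d)$-invariant networks of this form that is preserved by gradient flow and gradient descent. The augmentation may be over $\mathrm O(d)$, or only over the signed permutation matrices. Within this space, the linear layer can output any combinations of $n$ prescribed entries of $X^TX$.*

The Gram matrix $X^TX$ determines $X$ up to $\mathrm O(d)$, so for large $n$ no invariant information need be lost. The symmetry is exotic, since the rotations cannot permute finitely many non-zero linear forms in $X$.

## 4 Conclusion, Limitations, & Outlook

Layerwise weight-tying is one of several ways to make a network equivariant. For GELU networks with an invariant output component, it is the only one that augmented training maintains, up to a constant change of weights that no neuron sees. For other outputs, the almost canonical exceptions are exactly the exotic networks of silent type, and these exist at every depth.

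The classification is limited to finite groups and to multilayer perceptrons with trainable biases. It leaves open redundant networks whose output has no invariant component, SiLU networks with opposite neurons, and other activations such as ReLU. It also concerns invariant sets and not their stability. A natural next question is when a silent exotic space $\mathcal E_\Psi$ attracts nearby trajectories.

## A Proofs

### A.1 Training Orbits

*Proof of Proposition 2.1.* Put $\bar R(\theta)=\sum_s\ell_s(\bar f_\theta(x_s))$. The gradients of $\bar R$ and $R^{\rm aug}$ agree at equivariant networks, so the two flows coincide as long as either one is equivariant. The flow of $\bar R$ stays in $\mathcal M$. This proves the "if" direction and the last sentence.

Conversely, let $\theta_0$ be persistent. If $T_{\theta_0}=0$, then $\mathcal M=\{\theta_0\}$. Otherwise, consider curves
$$\dot\theta=\sum_sc_s(t)X_s(\theta),\qquad X_s=X_{x_s,r_s},\qquad\theta(0)=\theta_0,\tag{4}$$
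with polynomial $c_s$. Put $y_s(t)=r_s\cdot\bar f_{\theta(t)}(x_s)$, so that
$$\dot y_s(0)=\sum_{s'}c_{s'}(0)\langle X_s(\theta_0),X_{s'}(\theta_0)\rangle .$$
By analyticity, $X_s(\theta_0)\ne0$ for a dense set of $(x_s,r_s)$. For such choices, all $\dot y_s(0)$ are non-zero for a dense set of $c(0)$.

We can then choose smooth $\lambda_s:\mathbb R\to\mathbb R$ with $\lambda_s'(y_s(t))=-c_s(t)$ for small $t$. With $\ell_s(y)=\lambda_s(r_s\cdot y)$, the curve (4) is initially the flow of $\bar R$. By persistence it is equivariant for small $t\ge0$. Since it is analytic in $t$, it is equivariant as long as it is defined.

Every point of $\mathcal M$ is the endpoint of a curve (4) with piecewise constant $c_s$. Endpoints depend continuously on $(x_s,r_s)$ and on $c\in L^1$, and equivariance is a closed condition. The claim follows by approximation. □

*Proof of Corollary 2.2.* By (3), a suitable sample sends an equivariant $\theta$ to $\theta+X_{x,r}(\theta)$, for any prescribed $x,r$. If all finite sequences of such steps preserved equivariance, convergence of Euler's method would make all of $\mathcal M$ equivariant. So some sequence of $k_0$ samples ends at a non-equivariant network.

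Prepending samples with $y=f_{\theta_0}(x)$ gives such a sequence of every length $k\ge k_0$. Hence, for some $g$ and $x$, the defect $f_{\theta_k}(gx)-\rho_{\rm out}(g)f_{\theta_k}(x)$ is a non-zero analytic function of the samples. Its zero set is null. □

### A.2 Outputs with an Invariant Component

*Proof of Theorem 2.3.* The "if" direction holds because layerwise networks are persistent. In an almost canonical network, $1$ and the entries of $h^l$ are linearly independent for each $l$. The pre-activations then determine the parameters, which gives the last sentence.

Now let $\theta_0$ be persistent, so that its orbit $\mathcal M$ consists of equivariant networks. After an orthogonal change of output coordinates, $\rho_{\rm out}$ fixes $e_1$. The first output is then invariant.

**Step 0: generic points and tangent vectors.** Consider the finitely many relations "$z_i$ is constant in $x$" and "$z_i\circ g=\pm z_j$", with a fixed sign, among hidden neurons. By analyticity, each holds either on all of $\mathcal M$ or on a closed nowhere dense subset. Let $\mathcal M^\circ$ be the open dense set where only relations of the first kind hold.

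Call a hidden neuron *constant* or *varying* according to its behaviour on $\mathcal M^\circ$. Every hidden layer has a varying neuron, since $f_{\theta_0}$ is not constant. A *class* is a maximal set of varying neurons in one layer whose pre-activations agree up to sign. For a class $C$ and a neuron $i$ in the next layer, put $w_{iC}=\sum_{j\in C}W_{ij}$.

Define analytic functions on $\mathcal M$ by
$$d^{L+1}=e_1,\qquad d_j=\kappa_j\sum_iW_{ij}d_i,\qquad\kappa_j=\begin{cases}1/2&j\text{ varying},\\\sigma'(z_j)&j\text{ constant}.\end{cases}$$
Shrink $\mathcal M^\circ$ so that each $d_i$ and each $w_{iC}$ is either identically zero or nowhere zero on it.

We claim that for $\theta\in\mathcal M^\circ$ and every $G$-invariant linear functional $\mu$ on $\mathcal V$, the vector
$$v^\mu:\qquad\dot W_{ij}=d_i\,\mu(h_j),\qquad\dot b_i=d_i\,\mu(1)\tag{5}$$
lies in $T_\theta$, and so is tangent to $\mathcal M$.

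The entries of $x\mapsto X_{x,e_1}(\theta)$ are the $G$-averages of the functions $\delta_ih_j$ and $\delta_i$, where $\delta_i$ is the derivative of the first output with respect to $z_i$. Since $\sigma'=1/2+\tau'$, the function $\delta_i$ is a polynomial in the $\tau'(z_k)$ of varying neurons, with constant term $d_i$. Thus the entries are combinations of path products. For SiLU, no two neurons in a layer are opposite on $\mathcal M^\circ$. By induction, varying neurons in layer $l$ then have $\operatorname{lev}z=l-1$, so only graded products occur.

By Theorem 1.2, we can extend $\mu$ by zero on the products that have at least one factor $\tau'$. Applying it entrywise gives (5). A linear functional on a finite-dimensional space of functions is a combination of point evaluations, so $v^\mu\in T_\theta$.

For a varying neuron $j$, put $[j]=\{\pm z_j\circ g:g\in G\}$. Let $\mu_j$ be $1$ on $\tau(u)$ for $u\in[j]$, and $0$ on the rest of $\mathcal B$. This functional is invariant. By comparing levels, $\mu_j(z_k)=0$ whenever $z_k\in[j]$, so
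$$\mu_j(h_k)=1\qquad\text{if }z_k\in[j].\tag{6}$$

Let $\lambda_l$ be the largest level of an entry of $h^l$. We record that, on $\mathcal M^\circ$,

$(\ast)$ *if $i$ is in layer $l\ge2$ and $d_i\ne0$, then $w_{iC}\neq0$ for all classes $C$ in layer $l-1$, and $\operatorname{lev}z_i=\lambda_{l-1}$.*

Indeed, for $j\in C$ the derivative of $w_{iC}$ along $v^{\mu_j}$ is $|C|d_i\neq0$. If $C$ has maximal level in its layer, then $w_{iC}$ is the coefficient of $\tau(z_j)$ in $z_i$. This proves $(\ast)$. In particular, constant neurons in layers $l\ge2$ have $d_i=0$.

**Step 1: there are no sign flips.** We prove the following by downward induction on $l\le L$.

(a) Every varying neuron $j$ in layer $l$ has $d_j\ne0$.

(b) If $z_j\circ g=\varepsilon z_k$ for varying $j,k$ in layer $l$ and $\varepsilon=\pm1$, then $\varepsilon=1$ and $d_j=d_k$.

Assume both for the hidden layers $n>l$. By $(\ast)$, their varying neurons have $\operatorname{lev}z=\lambda_{n-1}$, so $\lambda_n=\lambda_{n-1}+1$.

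Fix $\theta\in\mathcal M^\circ$ and a varying $j$ in layer $l$. Start from $\mu=\mu_j$. For $n=l+1,\dots,L$ in turn, and each varying $i$ in layer $n$, redefine
$$\mu(\tau(u))=-\mu(z_i)/2\qquad(u\in[i]).$$
This is consistent by (b) for layer $n$, and it keeps $\mu$ invariant. It changes only basis elements of level $\lambda_n$, which do not occur in $h^l,\dots,h^{n-1}$ or in $z^n$. In the end $\mu(1)=0$, $\mu(h^n)=0$ for $l<n\le L$, and (6) still holds for $\mu$ in layer $l$.

Along $v^\mu$, the matrices $W^{l+2},\dots,W^{L+1}$ are stationary. On $\mathcal M$, the vector $d^{l+1}$ is a polynomial in these matrices, because constant neurons above the first layer have $d_i=0$. So $d^{l+1}$ is stationary too. It is non-zero by (a), or because it equals $e_1$. Hence
$$\dot d_k=\tfrac12\|d^{l+1}\|^2>0\qquad\text{for all $k$ in layer $l$ with }z_k\in[j].\tag{7}$$
This proves (a).

For (b), we first show that $d_j=\varepsilon d_k$ on $\mathcal M$. If $l=1$, then $b_j=\varepsilon b_k$ on $\mathcal M$. We differentiate this along (5), using the functional that extracts the coefficient of $1$.

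If $l\ge2$, associate to each varying $i$ in layer $l-1$ the set $I$ of neurons $i'$ in that layer with $z_{i'}\in[i]$. This set does not depend on the point of $\mathcal M^\circ$. At a point where $i$ has maximal level in its layer, applying $\mu_i$ to $z_j\circ g=\varepsilon z_k$ gives
$$\sum_{i'\in I}W_{ji'}=\varepsilon\sum_{i'\in I}W_{ki'}.$$
Every point of $\mathcal M^\circ$ thus satisfies one of finitely many analytic identities, so one of them holds on all of $\mathcal M$. Its derivative along $v^{\mu_i}$ is $|I|d_j=\varepsilon|I|d_k$.

Finally, differentiating $d_j=\varepsilon d_k$ and using (7) gives $\varepsilon=1$.

**Step 2: $G$ permutes the neurons.** By Step 1 and $(\ast)$, the neurons of a class $C$ in layer $l$ share one pre-activation $z_C$, of level $l-1$. We show by downward induction that, for every class $C$ and every $g$, there is a class $C'$ in the same layer with $z_{C'}=z_C\circ g$ and $|C'|=|C|$.

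Choose $i,i'$ in layer $l+1$ with $z_{i'}=z_i\circ g$ and $d_i=d_{i'}\ne0$. For $l=L$, take the first output twice. For $l<L$, use the induction hypothesis and Step 1.

The coefficient of $\tau(z_C)$ in $z_i$ is $w_{iC}\ne0$. So $\tau(z_C\circ g)$ occurs in $z_{i'}$ with the same coefficient. There is therefore a class $C'$ with $z_{C'}=\pm z_C\circ g$, and the sign is $+$ by (b). Moreover, $w_{i'C'}=w_{iC}$ throughout $\mathcal M^\circ$. Differentiating along $v^{\mu_j}$ for $j\in C$ gives $|C'|d_{i'}=|C|d_i$, as required.

Number the neurons in each class. Let $G$ permute the classes while preserving the numbering, and let it fix the constant neurons. This gives permutation representations $\pi_l$ with $z^l(gx)=\pi_l(g)z^l(x)$ on $\mathcal M$.

**Step 3: the layerwise network.** Let $\hat G$ be the group of tuples $\gamma=(g,\gamma_1,\dots,\gamma_L)$ in which each $\gamma_l$ is a permutation that fixes the constant neurons and satisfies $z^l(gx)=\gamma_lz^l(x)$ on $\mathcal M$. It contains the tuples $(g,\pi_1(g),\dots,\pi_L(g))$ and all permutations within classes.

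With $\gamma_0=\rho_{\rm in}(g)$ and $\gamma_{L+1}=\rho_{\rm out}(g)$, this group acts orthogonally on parameters by
$$W^l\mapsto\gamma_lW^l\gamma_{l-1}^{-1},\qquad b^l\mapsto\gamma_lb^l .$$
The action preserves $\bar f_\theta$. Let $\Pi$ denote averaging over $\hat G$.

For $\theta\in\mathcal M$, the network $\theta'=\Pi\theta$ is layerwise equivariant. With the functions $z^l,h^l$ of $\theta$ held fixed, each $\gamma\theta$ solves the linear equations $z^l=W^lh^{l-1}+b^l$. So does their average. Hence $\theta'$ has the same pre-activations as $\theta$.

It remains to prove that
$$X_{x,r}(\theta)=X_{x,r}(\theta').\tag{8}$$
Indeed, the right side is fixed by $\hat G$. So (3) and (8) give $\dot\theta=\Pi\dot\theta=-\nabla R^{\rm aug}(\Pi\theta)$ along every augmented flow, and the theorem holds with $\theta_0'=\Pi\theta_0$.

By continuity we may take $\theta\in\mathcal M^\circ$. Now let $\delta_i$ be the backward signal at input $gx$, started from $\delta^{L+1}=\rho_{\rm out}(g)r$. Let $\langle\cdot\rangle$ denote the average over $g$, with features also evaluated at $gx$. The *row* of $X_{x,r}(\theta)$ for neuron $i$ in layer $l$ is $(\langle\delta_ih^{l-1}\rangle,\langle\delta_i\rangle)$. Primes on $\delta$ and $W$ refer to $\theta'$. The output rows in (8) clearly agree.

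Since $1$ and the functions $\sigma(z_C)$ in a layer are independent, $w_{iC}$ is determined by the function $z_i$. So it is the same for $\theta$ and $\theta'$. For hidden $i$, it depends only on the class of $i$, and it vanishes if $i$ is constant.

*Neurons $i,k$ in one class have equal rows at $\theta$.* For $l=1$, their incoming parameters agree on all of $\mathcal M$. For $l\ge2$, differentiating $w_{iC}=w_{kC}$ along $X_{x,r}$ gives $\langle(\delta_i-\delta_k)h_j\rangle=0$ for every varying $j$ in layer $l-1$. The sum of these $h_j$ is a non-zero analytic function, which is invariant by Step 2 and so factors out of the average. Thus $\langle\delta_i-\delta_k\rangle=0$ for all $x$. This settles the bias and the constant $j$ as well.

The same argument, applied to $w_{iC}=0$, shows that a constant neuron in a layer $l\ge2$ has zero row at $\theta$.

*Varying neurons.* We have
$$\sum_{j\in C}\delta_j=\sigma'(z_C)\sum_iw_{iC}\delta_i .$$
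By downward induction, these class sums agree for $\theta$ and $\theta'$. Rows are equal within each class in both networks, so the rows of varying neurons agree.

*Constant neurons.* We use downward induction again. A constant neuron $j$ in layer $l$ is fixed by $\hat G$, so $\delta_j'$ does not depend on $g$. Column $j$ of $W'^{\,l+1}$ is the projection of column $j$ of $W^{l+1}$ onto the $\hat G$-fixed vectors. The vector $\langle\delta'^{\,l+1}\rangle$ is fixed, and it equals $\langle\delta^{l+1}\rangle$ by induction. Therefore
$$\delta_j'=\sigma'(z_j)\sum_iW'_{ij}\langle\delta_i'\rangle=\sigma'(z_j)\sum_iW_{ij}\langle\delta_i\rangle=\langle\delta_j\rangle .$$
For $l\ge2$ this is zero, so both rows vanish. For $l=1$, the bias entries agree. The incoming weights of $j$ vanish on $\mathcal M$, so $\langle\delta_j\,gx\rangle=0$. Projecting this onto $\mathrm{Fix}(\rho_{\rm in})$ gives $0=\langle\delta_j\rangle\langle gx\rangle=\langle\delta_j'\,gx\rangle$. This proves (8). □

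### A.3 General Outputs

*Proof of Proposition 2.5.* For $\xi\in\mathcal D$, let $F_\xi$ be the function computed by (2), so that $f_\theta=F_{\Xi(\theta)}$. A type defines an orthogonal action on $\mathcal D$ with fixed space $\mathcal D_\Psi$, namely
$$A^{lk}\mapsto P_l(g)A^{lk}\pi_k(g)^{-1},\qquad\beta^l\mapsto P_l(g)\beta^l .$$
Since $\tau$ is even, induction on $l$ gives $z^l_{g\xi}(gx)=P_l(g)z^l_\xi(x)$. So $F_\xi$ is equivariant for $\xi\in\mathcal D_\Psi$. At such $\xi$, the gradient of $r\cdot\bar F_\xi(x)$ is the projection of $\nabla_\xi(r\cdot F_\xi(x))$ onto $\mathcal D_\Psi$. The chain rule gives the first claim.

Let $\theta$ be almost canonical and equivariant, and suppose that $z^{l+1}\circ g=P_{l+1}(g)z^{l+1}$ for some $l\ge1$. The basis elements of level $l$ occurring in $z^{l+1}$ are exactly the $\tau(z_i^l)$, so $g$ permutes them. Thus $z^l\circ g=P_l(g)z^l$ for a unique signed permutation $P_l(g)$, and uniqueness makes $P_l$ a representation. Downward induction defines $\Psi$, and comparing coefficients in (2) gives $\Xi(\theta)\in\mathcal D_\Psi$. By the first paragraph, no other type has this property.

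For the last claim, it suffices to show that $\xi\mapsto F_\xi$ has injective differential at $\Xi(\theta)$. A variation $\dot\xi$ gives
$$\dot z^{l+1}=\dot\beta^{l+1}+\sum_{k\le l}\dot A^{l+1,k}\tilde h^k+\sum_{1\le k\le l}A^{l+1,k}\big(\tau'(z^k)\odot\dot z^k\big).$$
By induction, this is a combination of graded path products. The terms containing $\tau'(z_i^l)$ add up to $\tau'(z_i^l)\dot z_i^l$ times column $i$ of $W^{l+1}$, and this column is non-zero. By Theorem 1.2, $\dot z^{l+1}=0$ implies $\dot z^l=0$. So $\dot F=0$ forces all $\dot z^l=0$, and then $\dot\xi=0$ by independence of $\mathcal B$. □

We use two elementary facts. The first is a form of Schur's lemma: given a chain of representations, all compositions of equivariant maps along it vanish if and only if no irrep occurs in every member. The second is the following.

**Lemma A.1.** *If a matrix $N$ is equivariant from some representation both to $P_l$ and to $\pi_l$, then $Q_lN=0$.*

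*Proof.* We have $P_l(g)N=\pi_l(g)N$, so $N$ has a zero row in each signed orbit. By equivariance, the rows in one orbit are images of each other under invertible maps. □

*Proof of Theorem 2.7.* **Necessity.** Let $\theta_0$ be persistent of type $\Psi$. Being almost canonical is an open condition, there are finitely many types, and each defines a closed condition. So all networks in a neighbourhood $\mathcal M_0\subseteq\mathcal M$ of $\theta_0$ are almost canonical of type $\Psi$.

The map $\Lambda(\theta)=(W^l,\beta^l)_l$ is polynomial with polynomial inverse, and $\Lambda(\mathcal M_0)\subseteq\mathcal E_\Psi$. Since $T_\theta$ is tangent to $\mathcal M_0$, Proposition 2.5 gives
$$\Xi(\theta)\in\mathcal D_\Psi,\qquad D\Lambda(\theta)\,D\Xi(\theta)^T\zeta\in\mathcal E_\Psi\quad\text{for all }\zeta\in\mathcal D_\Psi\tag{9}$$
on $\mathcal M_0$.

View $\mathcal E_\Psi$ as the subspace of $\mathcal D_\Psi$ where $A^{lk}=0$ for $k<l-1$. On this subspace the map in (9) is $D\Lambda\,D\Lambda^T$, which is injective and therefore onto $\mathcal E_\Psi$. So $\Lambda:\mathcal M_0\to\mathcal E_\Psi$ is a submersion, and its image is open. The conditions (9) are polynomial, so they hold on all of $\Lambda^{-1}(\mathcal E_\Psi)$. We now test them on tuples $\zeta$ with a single non-zero entry.

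*Proof of (S2).* Put $Z\in\mathrm{Hom}_G(\pi_{l-1},P_{l+1})$ in position $(l+1,l-1)$. The components of $D\Xi^T\zeta$ at $W^l$ and $W^{l+1}$ are $\frac12(W^{l+1})^TZ$ and $\frac12Z(W^l)^T$. The first is equivariant to $\pi_l$ by construction, and to $P_l$ by (9). The transpose of the second is equivariant to $P_l$ by construction, and to $\pi_l$ by (9). Lemma A.1 gives
$$Q_l(W^{l+1})^TZ=0,\qquad Q_lW^lZ^T=0.\tag{10}$$
The equivariant matrices here are arbitrary, so (S2) holds for the irreps of $\pi_{l-1}$.

For the trivial irrep, suppose that $0\neq r\in\mathrm{Fix}(P_{l+1})$, and put $r$ in position $\beta^{l+1}$. Evaluate at $W^{l+1}=r\mathbf 1^T$, where $\mathbf 1$ is the all-ones vector, with all other parameters zero. The $\beta^l$-component in (9) is $\frac12\|r\|^2\mathbf 1$. So $P_l$ fixes $\mathbf 1$, which means that $Q_l=0$.

*Proof of (S1).* The product $W^{l+1}W^l$ is equivariant by (9). So is $W^{l+1}(I-Q_l)W^l$, because $P_l=\pi_l$ on the range of $I-Q_l$. Hence $Z=W^{l+1}Q_lW^l$ is equivariant, and (10) gives
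$$Z^TZ=(W^l)^TQ_l(W^{l+1})^TZ=0 .$$

Next, put $Q_lb$ in position $\beta^l$, where $b\in\mathrm{Fix}(P_l)$, and evaluate at a point where only $W^{l+1}$ is non-zero. The $\beta^{l+1}$-component in (9) shows that $W^{l+1}Q_lb\in\mathrm{Fix}(P_{l+1})$. We saw above that this space is zero unless $Q_l=0$.

*Proof of (S3).* Put $Z\in\mathrm{Hom}_G(\pi_{l-1},P_{l+2})$ in position $(l+2,l-1)$. By (9), the matrix $N=(W^{l+2})^TZ(W^l)^T$ lies in $\mathrm{Hom}_G(\pi_l,P_{l+1})$. So does $N'=Q_{l+1}NQ_l$. Applying (S1) with $N'$ in place of $W^{l+1}$ gives
$$\|N'\|^2=\langle N,N'\rangle=\langle Z,W^{l+2}N'W^l\rangle=0 .$$
But $N'$ is an arbitrary composition of equivariant maps $P_l^\circ\to\pi_{l-1}\to P_{l+2}\to\pi_{l+1}^\circ$. This gives (S3) for the irreps of $\pi_{l-1}$. The trivial irrep is excluded by (S2) for layer $l+1$.

**Sufficiency.** Let $\Psi$ be silent. Each entry of $\Xi$ is a linear combination of products $W^l\cdots W^{k+2}W^{k+1}$ or $W^l\cdots W^{k+2}b^{k+1}$. Insert $I=Q_j+(I-Q_j)$ between the factors from layers $j+1$ and $j$, for every $j$, and expand. Let $\tilde\Xi$ collect the terms in which every inserted factor is $I-Q_j$.

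The space $\mathcal E_\Psi$ is the fixed space of the orthogonal action
$$W^l\mapsto P_l(g)W^l\pi_{l-1}(g)^{-1},\qquad b^l\mapsto P_l(g)b^l .$$
Since $P_j=\pi_j$ on the range of $I-Q_j$, the map $\tilde\Xi$ intertwines this action with the action on $\mathcal D$. So at points of $\mathcal E_\Psi$ we have $\tilde\Xi\in\mathcal D_\Psi$ and $D\tilde\Xi^T\mathcal D_\Psi\subseteq\mathcal E_\Psi$.

Every remaining term contains some $Q_j$ and vanishes on $\mathcal E_\Psi$ by (S1). Pair such a term with the corresponding entry of $\zeta\in\mathcal D_\Psi$. At a point of $\mathcal E_\Psi$, take the gradient with respect to its factor from layer $j$. By (S1), the result is zero unless every inserted $Q$ is adjacent to that factor.

If so, all other inserted factors have the form $I-Q_i$, and these intertwine $P_i$ and $\pi_i$. The gradient is then a composition of equivariant maps along one of the following chains.

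| Inserted | Chain | Vanishes by |
|---|---|---|
| $Q_j$ | $\pi_{j-1}\oplus\mathbb 1\to P_{j+1}\to\pi_j^\circ$ | (S2) for layer $j$ |
| $Q_{j-1}$ | $P_{j-1}^\circ\to\pi_{j-2}\oplus\mathbb 1\to P_j$ | (S2) for layer $j-1$ |
| both | $P_{j-1}^\circ\to\pi_{j-2}\oplus\mathbb 1\to P_{j+1}\to\pi_j^\circ$ | (S3) for layer $j-1$ |

Thus $\Xi=\tilde\Xi$ and $D\Xi^T\zeta=D\tilde\Xi^T\zeta$ on $\mathcal E_\Psi$. By Proposition 2.5, every $\theta\in\mathcal E_\Psi$ is equivariant and has $T_\theta\subseteq\mathcal E_\Psi$. By (3), gradient flow and gradient descent preserve $\mathcal E_\Psi$.

Finally, let a network have type $\Psi$. Its weights $W^l=A^{l,l-1}$ are equivariant, and $b^1=\beta^1$ is fixed. For $l\ge2$, (S1) gives $b^l=\beta^l-\frac12W^l(I-Q_{l-1})\beta^{l-1}$, which is fixed by $P_l$. So the network lies in $\mathcal E_\Psi$. □

### A.4 The Constructions

*Proof of Proposition 3.1.* For $J\subseteq\{1,2,3,4\}$, put $s^J=(\prod_{k\in J}s_k)_{s\in\Sigma}\in\mathbb R^8$. The vector $s^{\{1,2,3,4\}}$ is orthogonal to each $s^{\{k\}}$. Hence the linear parts in (1) cancel, and
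$$q(x)=\tfrac12\sum_{s\in\{\pm1\}^4}s_1s_2s_3s_4\,\tau(s\cdot x).$$
This is odd in each variable, so the iterated network is equivariant. It is almost canonical by inspection.

A copy of (1) in layer $l$ depends on $4^l$ inputs. Its four arguments transform by characters $\chi_1,\dots,\chi_4$, each the product of the signs in a block of $4^{l-1}$ inputs. On this copy, $P_l$ is the action on odd functions on $\{\pm1\}^4$, and $\pi_l$ is the action on even functions. Their irreps are $\prod_{k\in J}\chi_k$, spanned by $s^J$, with $|J|$ odd for $P_l$ and even for $\pi_l$. Some $g$ negates all four arguments, so $Q_l=I$.

The irreps of $\pi_{l-1}\oplus\mathbb 1$ involve at most $4^{l-1}$ signs. Those of $P_{l+1}$ and $P_{l+2}$ involve at least $4^l$. This gives (S2) and (S3). The same count shows that, on each copy, $W^l$ and $b^l$ take values in the span of the $s^{\{k\}}$, while the rows of $W^{l+1}$ are multiples of $s^{\{1,2,3,4\}}$. Orthogonality gives (S1), and Theorem 2.7 applies.

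The output contains eight basis elements $\tau(z_i^L)$ of level $L$. Any network with $L$ hidden layers that computes it must have $z_i^L$ or $-z_i^L$ in its last hidden layer, for each $i$. If $G$ permutes that layer, both signs must occur. This requires 16 neurons. □

*Proof of Proposition 3.2.* Index the gated neurons by $(c,\varepsilon)$, with $c\le n$ and $\varepsilon\in\{\pm e_1,\dots,\pm e_d\}$. The group $H$ of signed permutation matrices acts orthogonally on the parameters, by acting on the input and permuting $\varepsilon$. The stabilizer of $\varepsilon$ fixes only the line $\mathbb R\varepsilon$. So the fixed parameters are those with
$$V_{c,\varepsilon}=\varepsilon v_c^T,\qquad W_{c,\varepsilon}=\varepsilon w_c^T,$$
and with outgoing weights independent of $\varepsilon$. Both augmented risks are $H$-invariant, so their gradients at fixed parameters are fixed.

On this fixed space, the linear layer receives only the sums
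$$\sum_\varepsilon(\varepsilon\cdot Xv_c)\,\sigma(\varepsilon\cdot Xw_c)=v_c^TX^TXw_c,$$
where we used $\sigma(t)-\sigma(-t)=t$. These sums are $\mathrm O(d)$-invariant. Coordinate vectors $v_c,w_c$ select any prescribed entries of $X^TX$. □

## B Proofs of Activation Properties

We prove Theorem 1.2. Write $\tau(t)=tS(t)$, where $S=\Phi-\frac12$ for GELU and $S=\mathrm{Sigmoid}-\frac12$ for SiLU. Here $\Phi$ is the standard normal CDF, with density $\varphi$. We work in the fraction field of the real analytic functions on $\mathbb R^m$, and $\partial$ denotes a partial derivative. We use two classical theorems.

- **Ostrowski (1946), Kolchin (1968).** Let $F\supseteq\mathbb R$ be a subfield closed under differentiation. If $y_1,\dots,y_n$ have all partial derivatives in $F$ and are algebraically dependent over $F$, then a non-trivial real linear combination of them lies in $F$.
- **Ax (1971).** If $v_1,\dots,v_n$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(v_1,\dots,v_n,e^{v_1},\dots,e^{v_n})$ has transcendence degree at least $n+\operatorname{rank}(\partial_kv_i)$ over $\mathbb R$.

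We also use series expansions. Suppose that $\mathcal L$ is a totally ordered additive subgroup of a subfield $K$, and that the $e^\lambda$, $\lambda\in\mathcal L$, are linearly independent over $K$. Then $K(e^{\mathcal L})$ embeds in the field of Hahn series $\sum a_\lambda e^\lambda$ with well-ordered support. If $K$ is closed under differentiation, derivatives may be computed termwise, since termwise differentiation is a derivation that agrees with $\partial$ on finite sums.

### B.1 GELU

Let $\mathcal V_l^{(2)}$ be the span of products of two elements of $\mathcal V_l$, and let $\mathcal V^{(2)}$ be the union of these spaces. Define
$$F_0=\mathbb R,\quad K_0=\mathbb R(x),\quad F_{l+1}=K_l\big(e^q:q\in\mathcal V_l^{(2)}\big),\quad K_{l+1}=F_{l+1}\big(S(u):u\in U_l\big).$$
These fields are closed under differentiation, and $\mathcal V_l\subseteq K_l$.

**Lemma B.1.** *For every $l\ge0$:*

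1. *Functions $e^q$, with $q\in\mathcal V_l^{(2)}$ in distinct cosets of $\mathcal V_{l-1}^{(2)}$, are linearly independent over $K_l$.*
2. *The functions $S(u)$, $u\in U_l$, are algebraically independent over $F_{l+1}$.*

*Proof.* By induction, $K_l$ is a rational function field over $F_l$, in variables whose derivatives lie in $F_l$. The variables are the $x_k$ if $l=0$, and the $S(v)$ with $v\in U_{l-1}$ otherwise. Let $\deg$ be the total degree of the numerator minus that of the denominator. Then $\deg\partial y\le\deg y$ for $y\neq0$, strictly if $l=0$. Every function of level $l$ is a polynomial of degree one.

(1) Take a shortest non-trivial relation, divide by one of its terms, and differentiate. By minimality, the ratio of any two terms is constant. So $e^q\in K_l$ for some $q\in\mathcal V_l^{(2)}\setminus\mathcal V_{l-1}^{(2)}$. Every $\partial q=\partial e^q/e^q$ then has degree at most zero, and negative degree if $l=0$.

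For $l=0$ this is impossible, since $q$ is a non-constant polynomial. For $l\ge1$, the polynomial $q$ has degree one or two. Each of its non-zero top-degree coefficients has the form $va$, with $v\in U_{l-1}$ and $0\ne a\in\mathcal V_{l-1}$. Such a coefficient is non-constant, because it has positive degree in the variables of $K_{l-1}$. So some $\partial q$ has positive degree, a contradiction.

(2) Otherwise, the Ostrowski–Kolchin theorem gives $\sum c_uS(u)\in F_{l+1}$ with some $c_u\ne0$. The squares of distinct $u,u'\in U_l$ lie in distinct cosets of $\mathcal V_{l-1}^{(2)}$, since $(u-u')(u+u')$ has positive degree.

By (1), we can expand $\sum c_uS(u)$ as a Hahn series over $K_l$, with $\mathcal L$ a linear complement of $\mathcal V_{l-1}^{(2)}$ in $\mathcal V_l^{(2)}$. Differentiate, and compare the terms in the coset of $-u^2/2$, for some $u$ with $c_u\ne0$. This yields $y\in K_l$ with $\partial(y\varphi(u))=\varphi(u)\partial u$, that is,
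$$\partial y-u\,(\partial u)\,y=\partial u\qquad\text{for every }\partial.\tag{11}$$

Suppose that an irreducible polynomial $p$ divides the denominator of $y$. Normalize one of its top-degree coefficients to $1$. Since $p$ is not a constant function, some $\partial p$ is non-zero. It has degree at most $\deg p$ and lacks the normalized monomial, so it is not divisible by $p$. Then $\partial y$ has a higher-order pole along $p$ than $y$, contradicting (11).

So $y$ is a polynomial. Choose $\partial$ with $\partial u\ne0$. Then $y\neq0$, and $u(\partial u)y$ has larger degree than the other two terms of (11). This is again a contradiction. □

By the lemma, $\mathcal B$ is a basis of $\mathcal V$, and $\mathcal A=\mathbb R[x,S(u):u\in U]$ is a polynomial ring containing $\mathcal V^{(2)}$. Moreover, functions $e^q$ with $q\in\mathcal V^{(2)}$ distinct modulo constants are linearly independent over $\mathcal A$.

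Put $Y_u=\tau'(u)=S(u)+u\varphi(u)$. A relation among path products reads $\sum_{\omega\in\mathcal B}p_\omega(Y)\,\omega=0$, with real polynomials $p_\omega$. Substitute
$$\tau(u)=uY_u-u^2\varphi(u)$$
repeatedly, from the highest level down, each time expanding the factor $u$ of $uY_u$ in $\mathcal B$. This is a triangular, invertible change of the coefficient polynomials. A non-trivial relation therefore becomes
$$p_0(Y)+\sum_kp_k(Y)\,x_k+\sum_up_u(Y)\,u^2\varphi(u)=0,\tag{12}$$
with not all of these polynomials zero.

Order $\mathcal V^{(2)}/\mathbb R$ by the sign of the leading coefficient for a monomial order on $\mathcal A$. The classes of the $u^2$ are positive and distinct. Expand (12) over $\mathcal A$ in the exponentials $e^{-q/2}$.

The class $q=0$ gives $p_0(S)+\sum_kp_k(S)x_k=0$, so $p_0$ and all $p_k$ vanish. Among the $u$ with $p_u\ne0$, take the one with smallest $u^2$. The class $q=u^2$ then gives $p_u(S)u^2=0$, a contradiction. □

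### B.2 SiLU

We first show that functions $e^v$, with $v\in\mathcal V$ distinct modulo constants, are linearly independent over $\mathbb R(x)$. Enlarge a given finite subset of $\mathcal V$ so that it contains the $x_k$ and, along with each element, the functions $u$ used in an expansion of that element in terms $\tau(u)$ of at most its level.

Choose a $\mathbb Q$-basis $v_1,\dots,v_n$ of its span modulo constants, scaled so that all its elements have integer coordinates. By induction on the level, these elements lie in $\mathbb R(x,e^{v_1},\dots,e^{v_n})$, and hence so do the $v_i$. The Jacobian of the $v_i$ has rank $m$. By Ax's theorem, the $m+n$ functions $x_k,e^{v_i}$ are algebraically independent, which proves the claim.

Now put $K_l=\mathbb R(x)(e^v:v\in\mathcal V_{l-1})$. This field contains $\mathcal V_l$, and it contains $\tau'(v)$ for $v\in\mathcal V_{l-1}$. By the claim, exponentials from distinct cosets of $\mathcal V_{l-1}$ in $\mathcal V_l$ are independent over $K_l$.

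**Lemma B.2.** *The functions $1$, $S(u)$ and $S'(u)$, for $u\in U_l$, are linearly independent over $K_l$.*

*Proof.* Order $\mathcal V_l/\mathcal V_{l-1}$. Since $S$ is odd, we may assume that each $u$ has positive class. Suppose that $\sum_u(a_uS(u)+b_uS'(u))\in K_l$, where the sum is finite and non-empty and each $(a_u,b_u)\ne(0,0)$. Expanding in Hahn series gives
$$\sum_u\sum_{k\ge1}(a_u+kb_u)(-e^u)^k\in K_l .$$

Let $\lambda$ be the smallest class of a function $u$ in the sum. If $\lambda'>\lambda$ and $k'\lambda'=k\lambda$ with $k$ prime, then $k'<k$, so $k$ is the numerator of $\lambda'/\lambda$ in lowest terms. For each $\lambda'$, this happens for at most one prime. Hence, for all large primes $k$, the terms of class $k\lambda$ give
$$\sum_{u\text{ of class }\lambda}(a_u+kb_u)\,e^{ku}=0 .$$
Evaluate at a point where these $u$ take distinct values and all non-zero coefficients are defined and non-zero. As $k\to\infty$, the term with the largest value of $u$ dominates, a contradiction. □

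Since $\tau(u)=uS(u)$ and $\tau'(u)=S(u)+uS'(u)$, the functions $1,\tau(u),\tau'(u)$ with $u\in U_l$ are also independent over $K_l$.

Consider a relation among graded path products, and let $l$ be the highest level of a function $u$ occurring in it as an argument. Each product lies in $K_l$, or equals $\tau(u)$ with $u\in U_l$, or equals $\tau'(u)$ times a graded product in $K_l$ with $u\in U_l$. Independence over $K_l$ splits the relation into relations whose arguments have lower level. By induction, starting from the independence of $1,x_1,\dots,x_m$, all its coefficients vanish. This completes the proof of Theorem 1.2. □
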